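\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\Vd}{\mathbb{V}_{div}}
\newcommand{\Gd}{\mathbb{G}_{div}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sq}{\mathsf{q}}
\newcommand{\step}[1]{\smallskip\noindent(\textbf{#1})\ }
\DeclareMathOperator*{\osc}{osc}
\title{\large\bf OPTIMAL REGULARITY AND AN ITERATED LOGARITHM LAW FOR THE NONLOCAL CAHN--HILLIARD--BRINKMAN SYSTEM WITH DOUBLE OBSTACLE POTENTIAL}
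\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We determine the regularity of the concentration in the nonlocal Cahn--Hilliard--Brinkman (CHB) system with double obstacle potential, positive mobility and variable viscosity, under the usual parabolicity condition on the kernel. For $W^{1,6}$ initial data other than a pure phase and forces bounded in time, every weak solution is continuous up to the boundary. The modulus is $1/\log\log(1/r)$ in dimension three and $1/(\log(1/r)\log\log(1/r))$ in dimension two. Both moduli are optimal, so H\"older continuity fails. They are attained by a radial solution with smooth data in which a droplet disappears at a time $T_*$. We find its exact asymptotics: the droplet becomes a plateau of radius $2\sqrt{D(T_*-t)\log\log(1/(T_*-t))}$, where $D$ is the diffusivity of the mixture. The upper bound comes from a local theorem for elliptic--parabolic equations with two saturation levels and measurable coefficients. For forces bounded in $L^2(\Omega)$ it yields uniqueness with concentration-dependent viscosity in both dimensions, and the existence of optimal controls for costs with pointwise observations.

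\section{Introduction}

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded, connected, smooth domain, and put $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. A binary fluid in a porous medium is described by its relative concentration $\vp$ and its velocity $\bu$. With the double obstacle potential
\[
F_{do}(s)=\tfrac12(1-s^2)+\mathbb I_{[-1,1]}(s),
\]
the nonlocal CHB system reads
\begin{align}
\vp'+\nabla\cdot(\bu\vp)&=\nabla\cdot(m(\vp)\nabla\mu)&&\text{in }Q,\label{s1}\\
\mu=a\vp-J*\vp-\vp+\xi,&\qquad \xi\in\partial\mathbb I_{[-1,1]}(\vp)&&\text{in }Q,\label{s2}\\
-\nabla\cdot(\nu(\vp)\nabla\bu)+\eta\bu+\nabla\pi&=\mu\nabla\vp+\bh,\qquad\nabla\cdot\bu=0&&\text{in }Q,\label{s3}\\
\partial_n\mu=0,\quad\bu=0\ \text{ on }\Sigma,&\qquad\vp(0)=\vp_0\ \text{ in }\Omega.\label{s4}
\end{align}
Here $(J*\vp)(x)=\int_\Omega J(x-y)\vp(y)\,dy$ and $a=J*1$. The mobility is $m$, the viscosity is $\nu$, the permeability coefficient is $\eta$, and $\bh$ is an external force. The multiplier $\xi$ enforces $|\vp|\le1$.

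The nonlocal CHB system with a regular potential was analysed in \cite{DPG}, and its Hele-Shaw counterpart with singular potential and degenerate mobility in \cite{CFG}. For the logarithmic potential, solutions of the nonlocal Cahn--Hilliard equation separate from $\pm1$ and are H\"older continuous \cite{GGG,Po}. The three-dimensional control theory in \cite{PS} rests on these two facts. With an obstacle the pure phases are attained. Well-posedness of the nonlocal equation in this case is studied in \cite{BG}, and control problems with obstacles are usually approached by approximation, as in \cite{CGS}.

Our starting point is the paper of Dharmatti and Greeshma \cite{DG}. It considers regularity and control of the nonlocal CHB system, and proposes to pair $F_{do}$ with a mobility that does not vanish. For $d=2$ and constant viscosity, \cite[Theorem 3.1]{DG} states that $\vp\in L^\infty(0,T;H^2)$, in a formulation that does not contain $\xi$. When the mobility is positive, however, $\xi$ contributes to the flux, and \eqref{s1} changes type: it is parabolic where $|\vp|<1$ and elliptic where $|\vp|=1$.

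Equations of this mixed type, with one saturation level, go back to Richards' model of filtration; see \cite{AL} for the weak theory. DiBenedetto and Gariepy \cite{DBG} proved that the saturation is continuous for bounded solutions, and this is the closest earlier result. Kim and Po\v z\'ar \cite{KP} remark that continuity appears to be the best one can expect. In one space dimension the solution is Lipschitz in space, and the extension of the local theory to higher dimensions is raised in \cite{KS}. We know of no published optimal modulus for $d\ge2$.

Our aim is to find the exact regularity of $\vp$. For $0<r\le e^{-e}$ set
\begin{equation}\label{omega}
\omega_2(r)=\frac1{\log(1/r)\,\log\log(1/r)},\qquad \omega_d(r)=\frac1{\log\log(1/r)}\quad(d\ge3),
\end{equation}
and let $\omega_d$ be constant for $r\ge e^{-e}$. Under the assumptions of Section 2, which include $m>0$ and $a>1$, we prove the following.
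\begin{itemize}
\item Every weak solution has modulus of continuity $C\omega_d$ on $\overline Q$ (Theorem \ref{global}). This follows from a local estimate with two saturation levels and measurable coefficients (Theorem \ref{local}).
\item For $\bh\in L^\infty(0,T;L^2)$ the weak solution is unique, with variable viscosity and for $d=2,3$ (Theorem \ref{unique}).
\item The modulus $\omega_d$ is attained by a radial solution with smooth data, $m=1$ and a smooth kernel that is constant near the origin. A droplet in this solution vanishes according to an exact law of the iterated logarithm (Theorem \ref{lil}).
\end{itemize}
In particular, $L^\infty(0,T;H^2)$ regularity does not hold in general for the obstacle problem with positive mobility. This has no bearing on the logarithmic case of \cite{DG}.

The double logarithm has a simple origin. A front driven by a pressure $\xi$ of order one crosses a region of size $r$, in which $1-\vp\approx\omega$, in a time of order $\omega r^2$. In so short a time, diffusion transmits only a fraction $e^{-C/\omega}$ of the oscillation. Hence the oscillation decays like the solution of $d\omega/ds=-e^{-C/\omega}$, with $s=\log(1/r)$. In the plane, capacity reduces the effective pressure by a further factor $1/s$.

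The proof of the upper bound uses a dichotomy in the tradition of De Giorgi, as in the work on the Stefan problem \cite{CE,BKU} and in \cite{DBG}. To reach the sharp rate we follow the front through a chain of balls, and we show that at each scale one of the two obstacles is almost inactive. The threshold $2\sqrt{\tau\log\log(1/\tau)}$ is that of Petrovskii's criterion \cite{Pe}. A law of this form is known for blow-up in the one-dimensional supercooled Stefan problem \cite{HV1}; melting balls in the classical Stefan problem follow other laws \cite{HV2,KW}.

The paper is arranged as follows. Section 2 contains the assumptions, the existence of weak solutions and a bound for $\xi$. Section 3 proves the continuity estimate and uniqueness. Section 4 constructs the vanishing droplet. Section 5 applies the results to optimal control.

\section{Mathematical Setting and Weak Solutions}

We write $H=L^2(\Omega)$, with norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$, and $V=H^1(\Omega)$. The closures of the compactly supported smooth solenoidal fields in $L^2$ and $H^1$ are $\Gd$ and $\Vd$. A bar denotes the mean over $\Omega$, and $z_\pm=\max(\pm z,0)$. The inverse of the Neumann operator $-\Delta$ on functions of mean zero is $\mathcal N$, and $\|z\|_*=\|\nabla\mathcal Nz\|$. All suprema and oscillations are essential. We assume the following.
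\begin{itemize}
\item[{\bf[N]}] $\nu$ is Lipschitz on $[-1,1]$ with $\nu\ge\nu_0>0$, and $0\le\eta\in L^\infty(\Omega)$.
\item[{\bf[J]}] $J\in W^{1,1}(\mathbb R^d)$ is even, and $a-1\ge c_0>0$ in $\Omega$.
\item[{\bf[M]}] $m$ is Lipschitz on $[-1,1]$ with $m\ge m_0>0$.
\item[{\bf[I]}] $\vp_0\in W^{1,6}(\Omega)$, $|\vp_0|\le1$ and $|\overline{\vp_0}|<1$.
\end{itemize}
The lower bound on $a$ is the parabolicity condition [A4] of \cite{DG} for $F_{do}$.

\begin{definition}[Weak solution]
Let $\bh\in L^\infty(0,T;\Vd')$. A triple $(\vp,\xi,\bu)$ is a weak solution if
\[
\vp\in L^2(0,T;V)\cap H^1(0,T;V'),\qquad\xi\in L^2(0,T;V),\qquad\bu\in L^2(0,T;\Vd),
\]
if \eqref{s2} holds a.e.\ and $\vp(0)=\vp_0$, and if for a.e.\ $t$
\begin{align}
\langle\vp',\psi\rangle-(\vp\bu,\nabla\psi)+(m(\vp)\nabla\mu,\nabla\psi)&=0&&\forall\psi\in V,\label{w1}\\
(\nu(\vp)\nabla\bu,\nabla\bv)+(\eta\bu,\bv)&=(\mu\nabla\vp,\bv)+\langle\bh,\bv\rangle&&\forall\bv\in\Vd.\label{w2}
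\end{align}
\end{definition}

The mean of $\vp$ is conserved. Put $b(s)=\int_0^sm$ and $\theta=(a-1)b(\vp)+m(\vp)\xi$. Since $\xi\nabla\vp=0$ and $m(\vp)\xi=m(1)\xi_+-m(-1)\xi_-$, we have
\begin{align*}
m(\vp)\nabla\mu&=\nabla\theta+\mathbf G(\vp),&\mathbf G(\vp)&=m(\vp)(\vp\nabla a-\nabla J*\vp)-b(\vp)\nabla a,\\
(\mu\nabla\vp,\bv)&=(\mathbf k(\vp),\bv),&\mathbf k(\vp)&=\vp\,\nabla J*\vp-\tfrac12\vp^2\nabla a.
\end{align*}
On the set $\{|\vp|\le1\}$, the maps $\mathbf G$ and $\mathbf k$ are bounded in $L^\infty$ and Lipschitz in $L^2$. In particular $\|\bu(t)\|_{\Vd}\le C(1+\|\bh(t)\|_{\Vd'})$.

\begin{lemma}\label{contact}
For a.e.\ $t$, we have $\langle\vp'(t),z\rangle=0$ for every $z\in V$ that vanishes a.e.\ outside $\{\vp(t)=1\}$, and for every $z\in V$ that vanishes a.e.\ outside $\{\vp(t)=-1\}$.
\end{lemma}

\begin{proof}
Let $t$ be a point at which $\vp:(0,T)\to V'$ is differentiable. We may assume $z\ge0$. Since $|\vp|\le1$, the function $s\mapsto(\vp(s),z)$ has an extremum at $s=t$.
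\end{proof}

\begin{prop}[\textbf{Existence, and boundedness of the multiplier}]\label{exist}
Assume {\rm[N], [J], [M], [I]} and $\bh\in L^\infty(0,T;\Vd')$. There is a weak solution whose norms in the above spaces are bounded in terms of the data. Every weak solution satisfies $\|\xi\|_{L^\infty(Q)}\le C$, where $C$ depends only on $\Omega$, $J$ and an upper bound, smaller than $1$, for $|\overline{\vp_0}|$.
\end{prop}

\begin{proof}
For a given $\mathbf f\in L^2(Q)^d$ consider
\begin{equation}\label{aux}
\langle\vp',\psi\rangle+(\nabla\theta+\mathbf f,\nabla\psi)=0\quad\forall\psi\in V,\qquad\theta\in(a-1)b(\vp)+\partial\mathbb I_{[-1,1]}(\vp),\qquad\vp(0)=\vp_0.
\end{equation}
Let $\mathcal T(s)=\max(-1,\min(1,s))$. For $0<\delta\le1$, replace the inclusion by
\[
\theta=(a-1)b(\mathcal T\vp)+(\vp-\mathcal T\vp)/\delta.
\]
This relation is increasing and bi-Lipschitz in $\vp$. The resulting problem is a forced gradient flow of a convex functional in $V'$, and so it has a solution \cite{Br}.

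Testing with $\theta$ bounds $\nabla\theta$ in $L^2(Q)$ and $\vp$ in $L^\infty(0,T;H)$ by $C(1+\|\mathbf f\|_{L^2(Q)})$. Moreover
\[
\theta(\vp-\overline{\vp_0})\ge(1-|\overline{\vp_0}|)|\theta|-C,\qquad(\theta,\vp-\overline{\vp_0})\le C\|\nabla\theta\|\,\|\vp\|,
\]
so $\theta$ is bounded in $L^2(0,T;V)$. Now $\vp$ is a function of $(x,\theta)$ with a gradient bound independent of $\delta$, hence it is bounded in $L^2(0,T;V)\cap H^1(0,T;V')$. By the Aubin--Lions lemma and maximal monotonicity, a limit as $\delta\to0$ solves \eqref{aux}.

Two solutions of \eqref{aux} satisfy
\begin{equation}\label{mono}
(\theta_1-\theta_2,\vp_1-\vp_2)\ge c_0m_0\|\vp_1-\vp_2\|^2.
\end{equation}
Testing their difference with $\mathcal N(\vp_1-\vp_2)$ shows that $\mathbf f\mapsto\vp$ is well defined and Lipschitz into $L^2(Q)$. For $\phi\in L^2(Q)$ with $|\phi|\le1$, let $\bu[\phi]$ solve the Brinkman problem with viscosity $\nu(\phi)$ and force $\mathbf k(\phi)+\bh$. Put $\mathbf f=\mathbf G(\phi)-\phi\bu[\phi]$. The map $\phi\mapsto\mathbf f$ is bounded and continuous into $L^2(Q)^d$, so $\phi\mapsto\vp$ is continuous with relatively compact range. Schauder's theorem gives a weak solution.

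For any weak solution and $k\ge0$, test \eqref{w1} with $z=(\xi-k)_+$. The time derivative drops out by Lemma \ref{contact}, and $(\vp\bu,\nabla z)=(\bu,\nabla z)=0$. On $\{z>0\}$ we have $\nabla\mu=\nabla\xi+\nabla J*(1-\vp)$. Hence $\|\nabla z\|^2\le C|\{\xi>k\}|$. The function $z$ vanishes on $\{\vp<1\}$, which has measure at least $|\Omega|(1-\overline{\vp_0})/2$. The Sobolev--Poincar\'e inequality gives
\[
(l-k)\,|\{\xi>l\}|^{1/6}\le C|\{\xi>k\}|^{1/2}\qquad(l>k).
\]
Stampacchia's iteration yields $\xi\le C$. The lower bound is symmetric.
\end{proof}

\section{Continuity of Weak Solutions with Variable Viscosity and Mobility}

\subsection{A Local Estimate for Equations with Two Saturation Levels}

In this subsection $d\ge2$ is arbitrary, $B_r=B_r(0)$ and $Q_r=B_r\times(-r^2,0)$.

\begin{theorem}[\textbf{Local modulus of continuity}]\label{local}
Let $q>d+2$, and let $A(x,t)$ be a measurable symmetric matrix with $\Lambda^{-1}I\le A\le\Lambda I$. Suppose that $w\in L^2(-1,0;H^1(B_1))$ and $\vp=\mathcal T(w)=\max(-1,\min(1,w))$ satisfy
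\begin{equation}\label{ep}
\partial_t\vp=\nabla\cdot(A\nabla w+\bg)\ \text{ in }Q_1,\qquad\|w\|_{L^\infty(Q_1)}+\|\bg\|_{L^\infty(-1,0;L^q(B_1))}\le M.
\end{equation}
Then $\osc_{Q_r}\vp\le C\omega_d(r)$ for $0<r\le1$, with $C=C(d,q,\Lambda,M)$.
\end{theorem}

Put $\xi=w-\vp$ and $\alpha=1-d/q$, so that $\int_{B_R}|\bg(t)|^2\le CR^{d-2+2\alpha}$. We have $\vp\in C([-1,0];L^2(B_1))$, the usual chain rule in time holds for $\vp$, and Lemma \ref{contact} holds with $H^1_0(B_1)$ in place of $V$. The hypotheses are invariant under $(w,\bg)\mapsto(-w,-\bg)$.

We use three classical facts. The first two concern a bounded weak subsolution $p\ge0$ of a uniformly elliptic equation in divergence form. They are the local maximum principle \cite[Theorem 4.1]{HL},
\begin{equation}\label{E1}
\sup_{B_{R/2}}p\le C\Big(R^{-d}\int_{B_R}p^{1/2}\Big)^2,
\end{equation}
and the following consequence of the weak Harnack inequality \cite[Theorem 8.18]{GT}:
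\begin{equation}\label{E2}
|\{p=0\}\cap B_R|\ge\delta|B_R|\quad\Longrightarrow\quad\sup_{B_R}p\le(1-c\delta)\sup_{B_{4R}}p.
\end{equation}
The third is Aronson's bound \cite{Ar,FS} for the Dirichlet Green function of $\partial_t-\nabla\cdot A\nabla$ in $B_R$:
\begin{equation}\label{Ar}
\mathcal G(x,t;y,s)\ge C^{-1}(t-s)^{-d/2}e^{-C|x-y|^2/(t-s)}\qquad(x,y\in B_{R/2},\ 0<t-s\le R^2).
\end{equation}

\begin{lemma}\label{sub}
For a.e.\ $t$ and every $R\le1$ there are subsolutions $p_\pm\ge0$ of $\nabla\cdot(A(\cdot,t)\nabla p)=0$ in $B_R$ such that
\[
\xi_\pm(t)-CR^\alpha\le p_\pm\le\xi_\pm(t).
\]
Moreover $\int_{B_{R/2}}|\nabla\xi_\pm(t)|^2\le CR^{d-2}(\sup_{B_R}\xi_\pm(t)+R^\alpha)^2$.
\end{lemma}

\begin{proof}
By Lemma \ref{contact}, $\int(A\nabla\xi_++\bg)\cdot\nabla z=0$ for every $z\in H_0^1(B_1)$ that vanishes where $\xi_+=0$. The choice $z=\xi_+\zeta^2$, with a cut-off $\zeta$, gives the gradient bound.

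Let $v\in H_0^1(B_R)$ solve $\nabla\cdot(A\nabla v+\bg)=0$. Then $\|v\|_\infty\le CR^\alpha$ by \cite[Theorem 8.16]{GT}. Put $p_+=(\xi_+-v-\|v\|_\infty)_+$. For $0\le\zeta\in C_c^\infty(B_R)$ take $z=\zeta\min(p_+/\ve,1)$ and let $\ve\to0$. This gives $\int A\nabla p_+\cdot\nabla\zeta\le0$. The other sign follows by symmetry.
\end{proof}

The next lemma is a capacity estimate of Wiener type. It is the only place where $d=2$ is special.

\begin{lemma}\label{cap}
Let $d=2$, let $16R\le R'$, and let $p\ge0$ be a bounded subsolution in $B_{R'}$ that vanishes on at least half of $B_R$. Then $\sup_{B_{4R}}p\le C\sup_{B_{R'}}p/\log(R'/R)$.
\end{lemma}

\begin{proof}
Put $\ell=\log(R'/R)$. Let $\chi$ be $0$ on $B_R$, $1$ on $\partial B_{R'}$, and a solution of the elliptic equation in between. It is a subsolution in $B_{R'}$ with $0\le\chi\le1$. Comparison of energies with a logarithmic cut-off gives $\int|\nabla\chi|^2\le C/\ell$.

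For $0<s\le1$, testing with $\min(\chi,s)-s\chi$ gives $\int_{\{\chi<s\}}|\nabla\chi|^2\le Cs/\ell$. By Poincar\'e's inequality, $|\{\chi\ge s\}\cap B_{8R}|\le CR^2/(s\ell)$. Hence $R^{-2}\int_{B_{8R}}\chi^{1/2}\le C\ell^{-1/2}$, and \eqref{E1} gives $\chi\le C/\ell$ on $B_{4R}$.

The maximum principle gives $p\le\sup_{B_R}p+\chi\sup_{B_{R'}}p$. Together with \eqref{E2}, this yields
\[
\sup_{B_{4R}}p\le(1-c)\sup_{B_{4R}}p+C\ell^{-1}\sup_{B_{R'}}p.\qedhere
\]
\end{proof}

\begin{lemma}[\textbf{Expansion of positivity}]\label{exp}
There is $C_*=C_*(d,q,\Lambda,M)$ with the following property. Let $0<\rho\le R\le\frac12$, $0<\delta\le1$ and $-1\le l<l+k\le1$. Put $\kappa=\delta e^{-C_*R^2/\rho^2}$. Suppose that $\vp\ge l$ in $B_R\times(-\rho^2,0)$, and that
\[
|\{\vp(-\rho^2)\ge l+k\}\cap B_{R/2}|\ge\delta\rho^d,\qquad\ve:=R^\alpha+\sup_{B_{2R}\times(-\rho^2,0)}\xi_-\le\kappa k.
\]
Then $\vp\ge l+\kappa k$ in $Q_{\rho/4}$.
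\end{lemma}

\begin{proof}
Let $\lambda=R/\rho$, and let $E$ be the set in the hypothesis. Let $\psi$ solve $\partial_t\psi=\nabla\cdot(A\nabla\psi)$ in $B_R\times(-\rho^2,0)$, with zero lateral values and initial value $k\mathbf 1_E$. Then $0\le\psi\le k$. By \eqref{Ar},
\[
\psi\ge2h\ \text{ in }Q_{\rho/2},\qquad h:=\tfrac12k\delta e^{-C_0\lambda^2},
\]
for a suitable constant $C_0$.

The function $z=(\psi+l-\vp)_+$ vanishes at the initial time and on the lateral boundary. On $\{z>0\}$ we have $\vp<1$, so $\nabla w=\nabla\vp-\nabla\xi_-$ there. Test the difference of the two equations with $z$ and use Lemma \ref{sub}:
\[
\sup_t\int_{B_R}z^2\le C\int_{-\rho^2}^0\int_{B_R}(|\bg|^2+|\nabla\xi_-|^2)\le C\rho^2R^{d-2}\ve^2.
\]
Define $l_j=l+(1+2^{-j})h/2$, $\rho_j=(1+2^{-j})\rho/4$ and $Y_j=\rho^{-d-2}|\{\vp<l_j\}\cap Q_{\rho_j}|$. Since $z\ge h$ on the set that defines $Y_0$,
\begin{equation}\label{Y0}
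Y_0\le C\lambda^{d-2}(\ve/h)^2\le C\lambda^{d-2}e^{-2(C_*-C_0)\lambda^2}.
\end{equation}
We take $C_*$ so large that $\kappa k\le h/2$. Then $(l_j-w)_+=(l_j-\vp)_++\xi_-\le2h\mathbf 1_{\{\vp<l_j\}}$, and $\rho^\alpha\le h$.

Test \eqref{ep} with $-(l_j-w)_+\zeta_j^2$, where $\zeta_j$ is a parabolic cut-off between $Q_{\rho_{j+1}}$ and $Q_{\rho_j}$. By Lemma \ref{contact}, $\xi_-$ does not contribute to the term with the time derivative. We obtain
\[
\sup_t\int(l_j-\vp)_+^2\zeta_j^2+\iint\big|\nabla\big((l_j-\vp)_+\zeta_j\big)\big|^2\le C4^jh^2\rho^dY_j^{1-2/q}.
\]
The parabolic Sobolev inequality gives $Y_{j+1}\le C16^jY_j^{1+2/(d+2)-2/q}$. The exponent exceeds $1$, so $Y_j\to0$ if $Y_0$ is below a fixed threshold. By \eqref{Y0} this holds for all $\lambda\ge1$ once $C_*$ is large. Hence $\vp\ge l+h/2\ge l+\kappa k$ in $Q_{\rho/4}$.
\end{proof}

\begin{prop}[\textbf{Reduction of the oscillation}]\label{red}
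There are $K\ge1$ and $r_*>0$, depending only on $d,q,\Lambda,M$, with the following property. If $r\le r_*$, $L=\log(1/r)$ and $\omega:=\osc_{Q_r}\vp\ge K\omega_d(r)$, then
\[
\osc_{Q_{r/L}}\vp\le(1-L^{-1/2})\,\omega.
\]
\end{prop}

\begin{proof}
Let $M_0=1/L$ if $d=2$, and $M_0=1$ otherwise. Thus $\omega_d(r)=M_0/\log L$. We fix constants in the order $\delta_0,\sigma,\ve_0,K,r_*$. Since $\omega\ge L^{-2}$, any positive power of $r$ is negligible compared with $\omega/L$. For a.e.\ $t$, let $p_\pm$ be the subsolutions of Lemma \ref{sub} in the ball of radius $4r^{1/4}$.

\step{One obstacle is almost inactive}
Consider the radii $R=4^{-i}$ in $[r^{1/2},r^{1/4}]$. There are at least $cL$ of them. Testing \eqref{ep} with $w\zeta^2$ and using Lemma \ref{contact} gives $\iint_{Q_R}|\nabla w|^2\le CR^d$. Let $\zeta_R$ be a cut-off between $B_{R/2}$ and $B_R$. For $-r^2\le t\le0$,
\[
\Big|\int(\vp(t)-\vp(0))\zeta_R\Big|\le\frac CR\int_{-r^2}^0\int_{B_R}(|\nabla w|+|\bg|)\le C\frac rR\,R^d.
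\]
After replacing $w$ by $-w$ if necessary, $\int\vp(0)\zeta_R\ge0$ for at least half of these radii. For each such radius, $|\{\vp(t)>-1\}\cap B_R|\ge c|B_R|$ for all $t\in[-r^2,0]$. We apply \eqref{E2} to $p_-$ at each of them and find $\gamma>0$ such that
\begin{equation}\label{inactive}
\xi_-\le Cr^\gamma\quad\text{in }B_{2r}\times(-r^2,0).
\end{equation}

\step{The two alternatives}
Let $\vp^+$ and $\vp^-$ be the supremum and infimum of $\vp$ on $Q_r$, and put $k_1=(\vp^++\vp^-)/2$. By \eqref{E1} we can fix $\delta_0\le2^{-d}$, with $\delta:=\delta_0|B_1|/2\le1$, such that for subsolutions
\begin{equation}\label{quarter}
|\{p>0\}\cap B_R|\le\delta_0|B_R|\quad\Longrightarrow\quad\sup_{B_{R/2}}p\le\tfrac14\sup_{B_R}p.
\end{equation}
Put $r_j=2^{-j-2}r$. Choose $n$ with $4^n\le\ve_0\log L<4^{n+1}$, and let $\rho=\sigma r_n$, where $0<\sigma<1$. We require $K\ge4/\ve_0$, so that
\begin{equation}\label{small}
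M_04^{-n}\le\frac{4\omega}{\ve_0K}\le\omega.
\end{equation}
We distinguish whether or not
\begin{equation}\label{alt}
|\{\vp(-\rho^2)>k_1\}\cap B_{r/2}|<\tfrac12\delta_0|B_{r_n}|.
\end{equation}

\step{Estimate for $\xi_+$ when \eqref{alt} holds}
Put $y=2(\vp-k_1)_+/\omega$. In $Q_r$ we have $0\le y\le1$, and $y=1$ wherever $\xi_+>0$. Let $\zeta_j$ be a cut-off between $B_{r_j}$ and $B_{2r_j}$. The functions $E_j(t)=\int y^2\zeta_j^2$ are continuous, and $E_j(-\rho^2)<\frac12\delta_0|B_{r_j}|$ for $0\le j\le n$. Let $[-\rho^2,t_1]$ be the largest interval in $[-\rho^2,0]$ on which $E_j\le\delta_0|B_{r_j}|$ for all these $j$.

For a.e.\ $t$ in this interval, $p_+$ satisfies the hypothesis of \eqref{quarter} on every $B_{r_j}$, $j\le n$. Also $p_+\le CM_0$ on $B_r$. This is trivial for $d\ge3$, and for $d=2$ it is Lemma \ref{cap} with $R=r_0$. Iterating \eqref{quarter}, and using $M_04^{-n}\ge L^{-2}$ to absorb the error $Cr^{\alpha/4}$, we get
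\begin{equation}\label{xij}
\xi_+(t)\le C_1M_04^{-j}\quad\text{in }B_{2r_j},\qquad0\le j\le n.
\end{equation}
Let $N_j=\omega+C_1M_04^{-j}$, and test \eqref{ep} with $(y+\xi_+/N_j)\zeta_j^2$. By Lemma \ref{contact}, the time derivative contributes $\frac\omega4E_j'$. The factor $y+\xi_+/N_j$ is a function $\Xi(w)$ with $0\le\Xi\le2$ on $B_{2r_j}$. It vanishes for $w\le k_1$, and $1/N_j\le\Xi'\le2/\omega$ for $w>k_1$. Young's inequality gives
\[
\frac\omega4E_j'\le C\int_{\{w>k_1\}}\Big(\Xi'|\bg|^2\zeta_j^2+\frac{\Xi^2}{\Xi'}|\nabla\zeta_j|^2\Big)\le Cr_j^{d-2}\Big(\frac{r^{2\alpha}}\omega+N_j\Big).
\]
Since $4^{-j}r_j^{-2}=4^{-n}r_n^{-2}$, \eqref{small} implies $E_j'\le C_2|B_{r_j}|\,r_n^{-2}$. The constant $C_2$ does not depend on $\sigma$, $\ve_0$ or $K$.

Fix $\sigma$ with $C_2\sigma^2\le\delta_0/4$. Then $E_j(t_1)\le\frac34\delta_0|B_{r_j}|$, which forces $t_1=0$. By \eqref{xij} and \eqref{small},
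\begin{equation}\label{xismall}
\xi_+\le\frac{4C_1\omega}{\ve_0K}\quad\text{in }B_{2r_n}\times(-\rho^2,0).
\end{equation}

\step{Conclusion}
Fix $\ve_0=\sigma^2/(64C_*)$. Suppose first that \eqref{alt} fails. We apply Lemma \ref{exp} with $R=r$, $l=\vp^-$ and $k=\omega/2$. Here $R^2/\rho^2=16\cdot4^n/\sigma^2\le(\log L)/(4C_*)$, so $\kappa\ge\delta L^{-1/4}$. The smallness condition follows from \eqref{inactive} when $r$ is small. Hence
\[
\vp\ge\vp^-+\tfrac12\delta L^{-1/4}\omega\quad\text{in }Q_{\rho/4}.
\]
Suppose next that \eqref{alt} holds. Then $|\{\vp(-\rho^2)\le k_1\}\cap B_{r_n/2}|\ge\delta\rho^d$. We apply Lemma \ref{exp} to $-w$ with $R=r_n$, $l=-\vp^+$ and $k=\omega/2$. Now $\kappa=\delta e^{-C_*/\sigma^2}$ is a fixed constant. By \eqref{xismall}, the smallness condition holds if $K$ is large and $r$ is small. Hence $\vp\le\vp^+-\kappa\omega/2$ in $Q_{\rho/4}$.

For small $r$ we have $\rho/4\ge r/L$, and in both cases the oscillation drops by at least $L^{-1/2}\omega$.
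\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Decrease $r_*$ so that $\omega_d(r/L)\ge(1-L^{-1/2})\omega_d(r)\ge\frac12\omega_d(r)$ for $r\le r_*$. Define $R_0=r_*$ and $R_{i+1}=R_i/\log(1/R_i)$, and put $K'=\max(2K,2/\omega_d(r_*))$. We claim that $\osc_{Q_{R_i}}\vp\le K'\omega_d(R_i)$ for all $i$.

This is clear for $i=0$. If $\osc_{Q_{R_i}}\vp<K\omega_d(R_i)$, the claim for $i+1$ follows from $\omega_d(R_i)\le2\omega_d(R_{i+1})$. Otherwise it follows from the claim for $i$ and Proposition \ref{red}. Intermediate radii cost another factor $2$.
\end{proof}

\subsection{Regularity up to the Boundary}

\begin{theorem}[\textbf{Continuity of weak solutions}]\label{global}
Let $d\in\{2,3\}$. Assume {\rm[N], [J], [M], [I]} and $\bh\in L^\infty(0,T;\Vd')$. Every weak solution satisfies
\begin{equation}\label{modulus}
|\vp(x,t)-\vp(y,s)|\le C\,\omega_d\big(|x-y|+|t-s|^{1/2}\big)\qquad\text{on }\overline Q.
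\end{equation}
The constant depends only on $\Omega,J,m,\nu$ and on upper bounds for $\|\vp_0\|_{W^{1,6}}$, $(1-|\overline{\vp_0}|)^{-1}$ and $\|\bh\|_{L^\infty(0,T;\Vd')}$.
\end{theorem}

\begin{proof}
Put $w=\vp+\xi$. Then $\vp=\mathcal T(w)$, and $w$ is bounded by Proposition \ref{exist}. Equation \eqref{w1} is the no-flux problem for \eqref{ep}, with
\[
A=\begin{cases}m(\vp)(a-1)I&\text{if }|w|\le1,\\ m(\vp)I&\text{if }|w|>1,\end{cases}\qquad\bg=m(\vp)(\vp\nabla a-\nabla J*\vp)-\vp\bu.
\]
We have $\bg\in L^\infty(0,T;L^6)$, and $6>d+2$. For $t<0$ set $w=\vp_0$, $A=I$ and $\bg=-\nabla\vp_0$. The equation then holds on $\Omega\times(-1,T)$.

Near a boundary point, flatten $\partial\Omega$ by a map $(x',x_d)\mapsto(x',x_d-\gamma(x'))$, which has Jacobian $1$, and reflect $w$ evenly. The result is again an equation of the form \eqref{ep}. After scaling, Theorem \ref{local} therefore applies at every point of $\overline Q$ with a uniform constant. This gives a continuous representative that satisfies \eqref{modulus}.
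\end{proof}

\subsection{Uniqueness and Continuous Dependence}

We use the $L^p$ theory of the Stokes system with continuous coefficients \cite{CL,DK}. Let $\tilde\nu\ge\nu_0$ be continuous on $\overline\Omega$, and let $\mathbf F\in L^2(\Omega)^d$. Then the solution $\bv\in\Vd$ of $-\nabla\cdot(\tilde\nu\nabla\bv)+\eta\bv+\nabla\pi=\mathbf F$ satisfies
\begin{equation}\label{stokes}
\|\bv\|_{W^{1,4}}\le C\|\mathbf F\|.
\end{equation}
The constant depends on $\tilde\nu$ only through its bounds and its modulus of continuity. By Theorem \ref{global}, \eqref{stokes} holds for $\tilde\nu=\nu(\vp(t))$ uniformly in $t$.

\begin{theorem}[\textbf{Uniqueness with variable viscosity}]\label{unique}
Let $d\in\{2,3\}$, and assume {\rm[N], [J], [M]}. For $i=1,2$, let $(\vp_i,\xi_i,\bu_i)$ be weak solutions with forces $\bh_i\in L^\infty(0,T;\Gd)$ and with initial data $\vp_{0i}$ that satisfy {\rm[I]} and have the same mean. Then
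\[
\|\vp_1-\vp_2\|_{C([0,T];V')\cap L^2(0,T;H)}+\|\bu_1-\bu_2\|_{L^2(0,T;\Gd)}\le C\big(\|\vp_{01}-\vp_{02}\|_{V'}+\|\bh_1-\bh_2\|_{L^2(0,T;\Vd')}\big),
\]
where $C$ depends on $T$ and on bounds for the data. For given data the triple $(\vp,\xi,\bu)$ is unique.
\end{theorem}

\begin{proof}
Write $\vp,\bu,\bh$ for the differences. By \eqref{stokes}, the $\bu_i$ are bounded in $L^\infty(0,T;W^{1,4})$, hence in $L^\infty(Q)$. Let $\bv$ solve the Brinkman problem with viscosity $\nu(\vp_1)$ and force $\bu$. Then
\[
\|\bu\|^2=(\mathbf k(\vp_1)-\mathbf k(\vp_2),\bv)+\langle\bh,\bv\rangle-\big((\nu(\vp_1)-\nu(\vp_2))\nabla\bu_2,\nabla\bv\big).
\]
The last term is at most $C\|\vp\|\,\|\nabla\bu_2\|_{L^4}\|\nabla\bv\|_{L^4}$. Hence \eqref{stokes} gives $\|\bu\|\le C(\|\vp\|+\|\bh\|_{\Vd'})$.

Now test the difference of the equations \eqref{w1} with $\mathcal N\vp$ and use \eqref{mono}:
\[
\frac12\frac d{dt}\|\vp\|_*^2+c_0m_0\|\vp\|^2\le\|\mathbf G(\vp_1)-\mathbf G(\vp_2)-\vp\bu_1-\vp_2\bu\|\,\|\vp\|_*\le C(\|\vp\|+\|\bh\|_{\Vd'})\|\vp\|_*.
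\]
Young's and Gronwall's inequalities give the estimate.

If the data coincide, then $\theta_1-\theta_2=m(\vp_1)(\xi_1-\xi_2)$ is constant in space. It vanishes on $\{|\vp_1(t)|<1\}$, which is open and nonempty. Hence $\xi_1=\xi_2$.
\end{proof}

\section{Extinction of a Droplet and Optimality of the Modulus}

In this section $\Omega=B_6$, $m=\nu=\eta=1$ and $\bh=0$. The kernel $J\in C_c^\infty(\mathbb R^d)$ is radial, positive in $B_1$, zero outside $B_1$ and constant in $B_{1/2}$. It is also large enough for [J] to hold. We put $D=\int J-1>0$.

\begin{theorem}[\textbf{Law of the iterated logarithm}]\label{lil}
Let $d\in\{2,3\}$. In this setting there are a smooth radial $\vp_0$ satisfying {\rm[I]}, a time $T_*\in(0,T)$ and a number $P>0$ with the following property. Put
\[
\mathsf L(t)=\log\frac1{T_*-t},\qquad\mathcal R(t)=2\sqrt{D(T_*-t)\log\mathsf L(t)},\qquad\mathcal A(t)=\begin{cases}P/(\mathsf L\log\mathsf L)&\text{if }d=2,\\ P/(2\log\mathsf L)&\text{if }d=3.\end{cases}
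\]
Then the weak solution satisfies
\begin{equation}\label{profile}
\lim_{t\uparrow T_*}\frac{1-\vp(\mathcal R(t)y,t)}{\mathcal A(t)}=\begin{cases}1&\text{if }|y|<1,\\0&\text{if }|y|>1.\end{cases}
\end{equation}
Consequently there is $c>0$ such that, for all small $r$,
\begin{equation}\label{lower}
\sup_{t<T_*}\ \sup_{|x|=r}|\vp(x,t)-\vp(0,t)|\ge c\,\omega_d(r).
\end{equation}
In particular, $\vp\notin L^\infty(0,T;C^\beta(\overline\Omega))$ for every $\beta>0$, and $\vp\notin L^\infty(0,T;H^2(\Omega))$.
\end{theorem}

\subsection{Construction of the Droplet}

Write $f=1-\vp$, and choose $f(0)=f^{out}+\ve\zeta(\cdot/\ve)$. Both $f^{out}$ and $\zeta$ are smooth and radial, with values in $[0,1]$. The function $f^{out}$ is positive exactly on $\{3<|x|<4\}$. The function $\zeta\not\equiv0$ is radially nonincreasing and supported in $B_1$.

By uniqueness, the solution is equivariant under the orthogonal group. So $f$ and $\xi$ are radial, and $\bu$, being radial and solenoidal, is zero. The bound for $\xi$ and the modulus \eqref{modulus} do not depend on $\ve$. We can therefore choose $t_*\in(0,T)$, independent of $\ve$, such that on $[0,t_*]$ we have $f<2$ everywhere and $f>0$ on $\{|x|=7/2\}$. In particular $\xi\ge0$.

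Put $\Psi=J*f\ge0$ and $\vartheta=\mu+1$. In $B_5$,
\[
\partial_tf=-\Delta\vartheta,\qquad\vartheta=\Psi-Df+\xi,\qquad|\partial_t\Psi|=|\Delta J*\vartheta|\le C_0.
\]
Let $C_1=2\int J+2D$, so that $\Psi+2D\le C_1$. For $0<\varrho<1$ define the superharmonic function
\[
\chi_\varrho(x)=\min\Big(1,\frac\varrho{|x|}\Big)\quad(d=3),\qquad\chi_\varrho(x)=\min\Big(1,\frac{\log(5/|x|)}{\log(5/\varrho)}\Big)\quad(d=2).
\]

\begin{lemma}[\textbf{A barrier}]\label{barrier}
Let $0\le t_1<t_2\le t_*$ and $\varrho<1<S<5$. Suppose that $f(t_1)=0$ on $\{\varrho\le|x|\le S\}$, and that $\Psi-Df\ge P_1$ on $\partial B_S\times[t_1,t_2]$. Then
\[
\vartheta\ge\underline\vartheta:=P_1-C_0(t-t_1)-C_1\chi_\varrho\quad\text{a.e.\ in }B_S\times(t_1,t_2).
\]
\end{lemma}

\begin{proof}
Put $v=\Psi-\underline\vartheta$. Then $\partial_tv\ge0$, and $v\ge Df$ on $\partial B_S$. Hence
\[
z_1=(Df-v)_+\qquad\text{and}\qquad z=(Df-\xi-v)_+=(\underline\vartheta-\vartheta)_+
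\]
belong to $H^1_0(B_S)$. They differ only where $\vp=1$, so $\langle\partial_tf,z_1\rangle=\langle\partial_tf,z\rangle$ by Lemma \ref{contact}.

Since $z_1\ge v_-$, the function $F=\int_{B_S}(z_1^2-v_-^2)$ is nonnegative. Also $F(t_1)=0$, because at time $t_1$ we have $v\ge2D$ on $B_\varrho$ and $f=0$ on the rest of $B_S$. As $\underline\vartheta$ is subharmonic,
\[
\tfrac12F'=D\langle\partial_tf,z_1\rangle-\int(z_1-v_-)\,\partial_tv\le D\int\nabla\vartheta\cdot\nabla z\le-D\int|\nabla z|^2.
\]
Hence $z=0$.
\end{proof}

\step{A saturated shell}
Let $2P_0>0$ be the value of $J*f^{out}$ on $\{|x|=3\}$. If $t_*$ is small, the lemma applies with $t_1=0$, $t_2=t_*$, $\varrho=\ve$, $S=3$ and $P_1=P_0$. In $B_2$ we have $\Psi\le C\ve+C_0t$. So for small $t_*$ and $\ve$, we get $\xi-Df\ge P_0/2$ on $\{1/8\le|x|\le2\}\times(0,t_*)$. On this set, therefore, $f=0$ and $\xi\ge P_0/2$.

Let $\sm(t)=\int_{B_{1/4}}f(t)$. Since $J$ is constant in $B_{1/2}$ and supported in $\overline{B_1}$, we have $\Psi=J(0)\sm(t)$ in $B_{1/4}$. Thus
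\begin{equation}\label{model}
\partial_tf=D\Delta f-\Delta\xi\quad\text{in }B_{1/4}\times(0,t_*).
\end{equation}

\step{Radial monotonicity}
Suppose that $f(y,t_0)>0$, with $0<|y|<1/4$ and $t_0>0$. For $t$ near $t_0$, the function $\xi$ vanishes near $\partial B_{|y|}$. Testing \eqref{model} with $\xi\mathbf 1_{B_{|y|}}$ and using Lemma \ref{contact} gives $\xi=0$ in $B_{|y|}$. So $f$ solves the heat equation in that ball for these times.

Let $x^*$ be the reflection of $x$ in a hyperplane $\{x\cdot e=c\}$ with $c>0$, and consider the region $\{x\cdot e\ge c,\ |x|\le1/4\}\times[0,t_*]$. In this region $|x^*|\le|x|$. The continuous function $f(x,t)-f(x^*,t)$ solves the heat equation wherever $x\cdot e>c$, $t>0$ and $f(x,t)>0$. It is nonpositive at all other points. By the maximum principle it is nonpositive everywhere. Hence $f(t)$ is radially nonincreasing in $B_{1/4}$, and its positivity set there is a ball $B_{R(t)}$ with $R(t)\le1/8$.

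\step{Extinction}
Let $\Pi(t)\in[P_0/2,C]$ be the value of $\xi(t)$ on $\{|x|=1/4\}$. For a.e.\ $t$ with $R=R(t)>0$, the function $\xi(t)$ vanishes in $B_R$. By Lemma \ref{contact} it is harmonic in $\{R<|x|<1/4\}$. Therefore, in $B_{1/4}$,
\begin{equation}\label{flux}
\Delta\xi=\Pi\operatorname{cap}(R)\,\sigma_R,\qquad\operatorname{cap}(R)=\frac{4\pi}{1/R-4}\ \ (d=3),\qquad\operatorname{cap}(R)=\frac{2\pi}{\log(1/(4R))}\ \ (d=2),
\end{equation}
where $\sigma_R$ is the uniform probability measure on $\partial B_R$. It follows that $\sm'\le-cR\le-c\,\sm^{1/2}$ as long as $\sm>0$. For small $\ve$, the mass $\sm$ therefore vanishes at a first time $T_*\in(0,t_*)$. We fix such an $\ve$.

\step{The limits of $R$ and $\Pi$}
For a.e.\ $t_1<T_*$, let $S\in[2,7/2]$ be the infimum of the radii larger than $2$ at which $f(t_1)>0$. The radial function $\vartheta(t_1)$ is harmonic in $\{R(t_1)<|x|<S\}$, and it is increasing there by \eqref{flux}. On $\partial B_S$ we have $f(t_1)=\xi(t_1)=0$. Hence $\Psi(t_1)=\vartheta(t_1)\ge\Pi(t_1)$ on $\partial B_S$.

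By the uniform continuity of $f$ and $\Psi$, Lemma \ref{barrier} applies on $[t_1,T_*]$ with $P_1=\Pi(t_1)-o(1)$, as $t_1\uparrow T_*$. Since $\sm(t)\to0$, it gives
\begin{equation}\label{restart}
\xi-Df\ge\Pi(t_1)-o(1)-C_1\chi_{R(t_1)}\quad\text{in }B_{1/4}\times(t_1,T_*).
\end{equation}
The essential lower limit of $R$ at $T_*$ is zero. Otherwise $f$ would solve the heat equation in a fixed ball up to time $T_*$, and $f(0,T_*)=0$ would contradict the strong maximum principle. Using \eqref{restart} along times with $R(t_1)\to0$, we obtain $R(t)\to0$ as $t\uparrow T_*$.

Evaluating \eqref{restart} on $\{|x|=1/4\}$ now shows that the essential lower limit of $\Pi$ at $T_*$ is at least its essential upper limit. Thus $\Pi$ has a positive essential limit, which we denote by $DP$.

\subsection{Asymptotics at the Extinction Time}

\begin{proof}[Proof of Theorem \ref{lil}]
Use the backward time $\tau=D(T_*-t)$, and put $s=\log(1/\tau)$. Restrict $f$ to $B_{1/4}$ and extend it by zero. By \eqref{model} and \eqref{flux},
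\begin{equation}\label{back}
-\partial_\tau f=\Delta f-\sq\,\sigma_R\ \text{ in }\mathbb R^d,\qquad\frac{d\sm}{d\tau}=\sq=(1+o(1))\begin{cases}4\pi PR&\text{if }d=3,\\2\pi P/\log(1/R)&\text{if }d=2.\end{cases}
\end{equation}
All limits are taken as $\tau\to0$. Define
\[
N(\tau)=f(0,\tau),\qquad\rho=R/\sqrt\tau,\qquad\cH=2P\ \ (d=3),\qquad\cH=4P/s\ \ (d=2).
\]
Since $\sq\ge0$, we have $f(\tau)\le e^{(\tau'-\tau)\Delta}f(\tau')$ for $\tau<\tau'$. In particular $N$ is nondecreasing. By Theorem \ref{global}, $N\le C\cH/\log s$.

\step{Lower bound for the radius}
We claim that
\begin{equation}\label{rho}
\rho^2\ge(1-o(1))\,\cH/N\ge c\log s.
\end{equation}
Let $d=3$ and fix $\tau$. For $\tau'\le\tau$, define $x(\tau')$ by $\sm(\tau')=\frac43\pi N(\tau)x(\tau')^3$. Then $x\le R$, so \eqref{back} gives $N(\tau)\,x\,dx/d\tau'\ge(1-o(1))P$. Integration gives \eqref{rho}.

Let $d=2$. Then $\sm\le\pi NR^2\le R^2$ for small $\tau$, so $\log(1/\sm)\,d\sm/d\tau\ge(1-o(1))4\pi P$. Hence $\sm\ge(1-o(1))4\pi P\tau/s$, and \eqref{rho} follows from $R^2\ge\sm/(\pi N)$.

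\step{The Gaussian mean}
Let $\Gamma(x,\tau)=(4\pi\tau)^{-d/2}e^{-|x|^2/4\tau}$ and $I(\tau)=\int f(x,\tau)\Gamma(x,\tau)\,dx$. By \eqref{back}, $dI/d\tau=\sq\,\Gamma(R,\tau)$. We write this as
\begin{equation}\label{Theta}
-\frac{dI}{ds}=\cH\Theta,\qquad ce^{-\rho^2/4}\le\Theta\le C\rho\,e^{-\rho^2/4}.
\end{equation}
For $d=2$, the bounds on $\Theta$ use $s=2\log(1/R)+2\log\rho$.

Clearly $I\le N$. Comparison with the heat flow gives
\begin{equation}\label{NI}
N(\tau)\le(1-\tau/\tau')^{-d/2}I(\tau')\qquad(\tau'>\tau).
\end{equation}
By \eqref{rho}, $f$ is caloric in $B_{4\sqrt\tau}$ for backward times in $(\tau/4,2\tau)$. The parabolic Harnack inequality and \eqref{NI} give $N(\tau)\le CN(\tau/2)\le CI(\tau)$. Hence, by \eqref{rho} and \eqref{Theta},
\[
\Big|\frac{d\log I}{ds}\Big|\le C\rho^2\Theta\le Cs^{-c}.
\]
So $I(\tau')=(1+o(1))I(\tau)$, uniformly for $\tau/s\le\tau'\le\tau s$. Taking $\tau'=\tau s$ in \eqref{NI} shows that $N=(1+o(1))I$.

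Put $Z=\cH/I$ and $\widehat R=\sqrt{Z\tau}$. The functions $N$ and $Z$ vary slowly in the same sense as $I$. By \eqref{rho} and \eqref{Theta},
\begin{equation}\label{Z}
R\ge(1-o(1))\widehat R,\qquad Z\ge c\log s,\qquad\frac{dZ}{ds}=Z^2\Theta-(3-d)\frac Zs.
\end{equation}
It remains to prove that $Z\sim4\log s$ and that $f$ is a plateau of radius $\widehat R$.

\step{Upper bound for $Z$}
For every $\ve\in(0,1/4)$, \eqref{Theta} and \eqref{Z} give $dZ/ds\le e^{-(1/4-\ve)Z}$ for large $s$. Integrating, we get
\begin{equation}\label{Zup}
Z\le(4+o(1))\log s.
\end{equation}

\step{The plateau}
Consider the rescaled function $f(\widehat R(\tau)y,\tau+\widehat R(\tau)^2\lambda)/N(\tau)$ for $0\le\lambda\le1$. By \eqref{Zup}, the times involved lie in $[\tau,\tau s]$. For every $\ve>0$ and small $\tau$, this function solves the heat equation in $B_{1-\ve}$ with time variable $-\lambda$. It takes values in $[0,1+o(1)]$, and it equals $1$ at $(0,0)$. Interior estimates and the strong maximum principle give
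\begin{equation}\label{flat}
f(\widehat Ry,\tau)/N(\tau)\to1\quad\text{locally uniformly for }|y|<1.
\end{equation}

\step{The radius in measure}
Fix $\tau$. Let $\Phi$ be the Green function of $B_{\widehat R(\tau)}$ with pole at $0$, extended by zero. Then $-\Delta\Phi=\delta_0-\sigma_{\widehat R}$ and $\int\Phi=\widehat R^2/(2d)$. Test \eqref{back} with a mollification of $\Phi$, integrate over $(0,\tau)$, and pass to the limit using the continuity of $f$:
\[
\int f(\tau)\Phi\le\tau N(\tau)+\int_0^\tau\sq(\tau')\,\Phi(R(\tau'))\,d\tau'.
\]
By \eqref{flat}, the left side is at least $(1-o(1))\cH\tau/(2d)$. Also $\tau N=o(\cH\tau)$. By \eqref{back},
\[
\sq(\tau')\Phi(R(\tau'))\le(1+o(1))\,\cH(\tau)\,\gamma\big(R(\tau')/\widehat R(\tau)\big),\qquad\gamma(x)=\begin{cases}\frac12(1-x)_+&\text{if }d=3,\\\frac12(\log(1/x))_+&\text{if }d=2.\end{cases}
\]
For $d=2$ we used $\log(1/R)\ge\log(1/\widehat R)\sim s/2$ whenever $R\le\widehat R$. Thus $X_\tau(\lambda)=R(\lambda\tau)/\widehat R(\tau)$ satisfies
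\[
\int_0^1\gamma(X_\tau)\,d\lambda\ge\frac1{2d}-o(1)=\int_0^1\gamma(\sqrt\lambda)\,d\lambda-o(1).
\]
On the other hand, $\liminf X_\tau(\lambda)\ge\sqrt\lambda$ by \eqref{Z}, and $X_\tau(\lambda)\ge c\sqrt\lambda$ by \eqref{rho} and \eqref{Zup}. By dominated convergence, $(\gamma(X_\tau)-\gamma(\sqrt\lambda))_+\to0$ in $L^1(0,1)$. Hence $\gamma(X_\tau)\to\gamma(\sqrt\lambda)$ in $L^1(0,1)$, and
\begin{equation}\label{meas}
X_\tau(\lambda)\to\sqrt\lambda\quad\text{in measure on }(0,1).
\end{equation}

\step{Lower bound for $Z$}
By \eqref{meas}, we have $\rho^2\le(1+o(1))Z(s)$ on a subset of $(s,s+1)$ of measure at least $1/2$. So \eqref{Theta} gives
\[
\int_s^{s+1}\Theta\ge e^{-(1/4+o(1))Z(s)}.
\]
Put $Y=\log(Z/\log s)$. By \eqref{Z}, $dY/ds\ge\Theta-2/s$. In particular $Y(s+1)-Y(s)\ge-2/s$ for all large $s$.

Fix $\ve\in(0,1)$. If $s$ is large and $Y(s)\le\log(4-\ve)$, then
\[
Y(s+1)-Y(s)\ge s^{-1+\ve/8}-2/s\ge1/s.
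\]
Since $\sum1/s$ diverges, $Y$ exceeds $\log(4-\ve)$ at arbitrarily large integers. Afterwards it can fall below this level only by $O(1/s)$. Together with \eqref{Zup}, this proves $Z\sim4\log s$. Therefore
\[
\widehat R\sim2\sqrt{\tau\log s}\sim\mathcal R(t),\qquad N\sim\frac{\cH}{4\log s}\sim\mathcal A(t).
\]

\step{Conclusion}
The case $|y|<1$ of \eqref{profile} is \eqref{flat}. Fix $\ve>0$. By \eqref{meas}, for small $\tau$ there is $\tau'\in(\tau,(1+\ve)\tau)$ with $R(\tau')\le(1+\ve)\widehat R(\tau)$. For $|x|\ge(1+2\ve)\widehat R(\tau)$,
\[
f(x,\tau)\le N(\tau')\int_{|z|>\ve\widehat R}\Gamma(z,\tau'-\tau)\,dz=o(N(\tau)),
\]
because $\widehat R^2/\tau\to\infty$. This is the case $|y|>1$.

Finally, given a small $r$, choose $t$ near $T_*$ with $2\mathcal R(t)=r$. Then $\mathcal A(t)\ge c\,\omega_d(r)$, and \eqref{lower} follows from \eqref{profile}. The last assertion of the theorem follows from \eqref{lower}, the continuity of $\vp$ and the embedding $H^2\subset C^{1/2}$.
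\end{proof}

\begin{remark}
By \eqref{model}, $v=Df-\xi$ is a bounded solution of the classical equation $\partial_tv_+=D\Delta v$. Bounded solutions of this equation are covered by Theorem \ref{local}, with $w=1-v/\|v\|_\infty$. So $\omega_d$ is also the optimal form of the continuity theorem of \cite{DBG} for this equation. For $d>3$ one adds dummy variables. We prove \eqref{profile} only for the radial solutions above, and we do not know whether it persists without symmetry.
\end{remark}

\section{The Optimal Control Problem}

As in \cite{DG}, the control is the force in \eqref{s3}. Let $\mathcal U_{ad}$ be a nonempty, bounded, weakly-$*$ closed subset of $L^\infty(0,T;\Gd)$. No time derivative of the control is required. By Theorem \ref{unique}, the control-to-state map $\mathcal S(\mathbf U)=(\vp,\bu)$ is well defined. Given $\bu_d\in L^2(Q)^d$, we minimise
\[
\mathcal J(\mathbf U)=\mathcal F(\vp)+\int_0^T\|\bu-\bu_d\|^2\,dt+\int_0^T\|\mathbf U\|^2\,dt\qquad\text{over }\mathcal U_{ad}.
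\]
Here $\mathcal F:C(\overline Q)\to[0,\infty]$ is any lower semicontinuous functional. This includes the tracking terms of \cite{DG}, point observations $|\vp(x_i,t_i)-\vp_i|^2$, tracking in the maximum norm, and closed pointwise state constraints.

\begin{theorem}[\textbf{Existence of an optimal control}]
Let $d\in\{2,3\}$, and assume {\rm[N], [J], [M], [I]}. If $\mathbf U_n\to\mathbf U$ weakly-$*$ in $L^\infty(0,T;\Gd)$, then $\vp_n\to\vp$ uniformly on $\overline Q$ and $\bu_n\to\bu$ weakly in $L^2(0,T;\Vd)$. If $\mathcal J$ is finite somewhere on $\mathcal U_{ad}$, it attains its minimum there.
\end{theorem}

\begin{proof}
By Theorem \ref{global} and the Arzel\`a--Ascoli theorem, a subsequence of $\vp_n$ converges uniformly. By Proposition \ref{exist}, we may also assume that $(\vp_n,\xi_n,\bu_n)$ converges weakly in the spaces of Definition 2.1. The coefficients $m(\vp_n)$ and $\nu(\vp_n)$ converge uniformly, so we can pass to the limit in \eqref{w1} and \eqref{w2}. The inclusion in \eqref{s2} is preserved by maximal monotonicity.

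By Theorem \ref{unique}, the limit is the solution with force $\mathbf U$, and the whole sequence converges. The second assertion follows by applying the first to a minimising sequence and using lower semicontinuity.
\end{proof}

\begin{remark}
We make no claim about differentiability of $\mathcal S$ or about optimality conditions. Theorem \ref{lil} shows that, for the double obstacle potential with positive mobility, such results cannot in general be based on H\"older or $H^2$ bounds for the state that are uniform in time.
\end{remark}

\end{document}
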